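# How Gaussian can a bootstrap distribution be?

Claude

*Autonomous unpublished manuscript*

Bootstrap diagnostic tests check $m$ bootstrap repetitions for normality. Their theory assumes that the bootstrap distribution is within $O_p(n^{-\alpha})$ of the Gaussian, and it requires $m=o(n^{2\alpha})$. We ask which exponents $\alpha$ can occur for smooth functions of $k$ sample means, allowing any data-dependent centering and scaling. Under the Gaussian parametric bootstrap, exactly four occur outside a null set of parameter values: $1/2$, $1$, $3/2$ and $\infty$. The last three correspond to $\infty$-harmonic functions, signed distance functions and affine functions. Under Efron's bootstrap, no such estimator has $\alpha>3k$, whatever the distribution of the data. Under the parametric bootstrap in a natural exponential family, no nonlinear analytic estimator is Gaussian to all orders. In both schemes, a large $\alpha$ forces the rescaled cumulants of the influence function to be the moments of a positive measure. In particular, $\alpha>1$ requires $3\kappa_2\kappa_4\ge 4\kappa_3^2$, and this condition is sharp. In instrumental variable regression, a change of parametrization can square the number of repetitions needed to detect a weak instrument, but it can do no more.

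**Keywords**: Bootstrap diagnostics; Normalizing transformations; Edgeworth expansions; Infinity Laplacian; Moment problem.

## 1. Introduction

Let $\hat\tau_n$ be an asymptotically normal estimator, $T_n^*$ a standardized bootstrap version of it, and $\hat G_n$ the cumulative distribution function [cdf] of $T_n^*$ given the data. Cavaliere, Fanelli and Georgiev (2025) [CFG] check the assumptions behind the Gaussian limit by running a normality test on $m$ draws from $\hat G_n$. They show that the test has the right asymptotic size, and leaves later inference undistorted, if

$$\|\hat G_n-\Phi\|_\infty=O_p(n^{-\alpha})\quad\text{and}\quad m/n^{2\alpha}\to0. \tag{1.1}$$

The exponent $\alpha$ sets the number of repetitions that may be used. It also sets the number needed before the test can see any nonlinearity in the estimator. CFG mention three cases: $\alpha=1/2$ as a rule, $\alpha=1$ for some symmetric statistics, and arbitrary $\alpha$ for some Gaussian parametric bootstraps. Are there other cases? And can a suitable choice of estimator make $\alpha$ as large as we please?

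One might expect that it can, since a Cornish–Fisher transformation tailored to one known distribution removes any number of Edgeworth terms. However, the bootstrap samples from an estimated distribution, which fluctuates on the scale $n^{-1/2}$. A single estimator must therefore be nearly Gaussian under a whole neighborhood of distributions. We show that this requirement is very restrictive. For $\hat\tau_n=g(\bar X_n)$, with $\bar X_n$ a mean of i.i.d. vectors in $\mathbb R^k$, there are three main results.

First, the influence function limits $\alpha$ by itself. If $\kappa_j$ are its cumulants, the numbers $\kappa_{j+2}/(j+2)!$, $0\le j<2\alpha$, must be the moments of a positive measure. This holds for Efron's bootstrap and for the parametric bootstrap in any natural exponential family. No modification of the higher-order terms of the estimator can remove the obstruction.

Second, Gaussianity to all orders occurs only in the trivial case. Efron's bootstrap always has $\alpha\le3k$. In either scheme, $\alpha\le 8k^2$ as soon as the Hessian of $g$ is nonzero. A parametric bootstrap has $\alpha=\infty$ only if $g$ is affine to infinite order and the resulting linear statistic is exactly Gaussian.

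Third, the Gaussian parametric bootstrap admits a complete classification. At almost every parameter value, $\alpha\in\{1/2,1,3/2,\infty\}$, and the value can be read off the gradient and Hessian of $g$. At every parameter value with a nonzero Hessian, $\alpha\le2$, and this bound is attained.

The use of the bootstrap distribution as a diagnostic goes back to Beran (1997). Normality tests on bootstrap repetitions also appear in Angelini, Cavaliere and Fanelli (2022) and, for structural VARs, in Junare (2026). Condition (1.1) is usually checked through an Edgeworth expansion (Bhattacharya and Ghosh, 1978; Hall, 1992), which bounds the distance to $\Phi$ from above for a given estimator. Our bounds go in the opposite direction and hold across estimators.

The closest earlier work concerns normalizing transformations. Efron (1982) asks how nearly a one-parameter family can be normalized by one monotone map. Hougaard (1982) and Marsh (2004), among others, study transformations that reduce the leading departures from normality. Efron (1985) shows that the signed distance from a Gaussian vector to a smooth surface is normal up to $O(n^{-3/2})$ after centering and scaling. The attainability of $3/2$ in our classification is therefore his; we prove the converse, and that the rate cannot be improved. Ghosh (1969) shows that transformations preserving normality exactly are linear, and Theorem 4.3 below is a quantitative counterpart that extends beyond the Gaussian family. To our knowledge, the moment obstruction, the bounds on $\alpha$ and the classification are new.

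**Structure of the paper.** Section 2 presents a running example. Section 3 defines the exponent and relates it to the diagnostic test. The general limits are in Section 4 and the Gaussian classification is in Section 5. Section 6 gives applications and Section 7 lists open questions. Appendix A fixes notation and states the classical facts we use. Appendices B and C contain the proofs.

## 2. An example with one instrument

Take the instrumental variable [IV] model $y_i=\beta x_i+u_i$, $x_i=\pi+\varepsilon_i$, with a constant instrument, $\pi\neq0$ and i.i.d. Gaussian errors. Suppose that the covariance matrix of $(x_i,y_i)$ is known. After an affine change of $\beta$ we may assume that

$$X_i:=(x_i,y_i)'\sim \mathscr N(\mu_0,I_2),\qquad \mu_0=(\pi,\beta\pi)'.$$

In these units the regressor is endogenous exactly when $\beta\ne0$. The parametric bootstrap draws $X_i^*$ from $\mathscr N(\bar X_n,I_2)$.

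Three statistics could be submitted to the diagnostic:

$$\hat\beta_n:=\bar y_n/\bar x_n,\qquad \hat\varphi_n:=\arctan\hat\beta_n,\qquad \hat\rho_n:=|\bar X_n|.$$

The first is the IV estimator. The second expresses it as a direction, as in Hillier (1990). The third measures the strength of identification. All three are irregular at $\mu_0=0$, and the first two carry the same information.

Nevertheless, we shall find that for $\beta\ne0$ their exponents are $1/2$, $1$ and $3/2$. A test of the shape of the bootstrap distribution thus needs about $n$, $n^2$ and $n^3$ repetitions, respectively, to notice that they are not Gaussian.

## 3. The exponent of a bootstrap distribution

### 3.1 Preliminaries

The following assumption is maintained throughout.

**Assumption 1.** *The vectors $X_1,\dots,X_n\in\mathbb R^k$ are i.i.d. with law $P$, which has finite moments of all orders, mean $\mu_0$ and nonsingular covariance matrix $\Sigma$. The estimator is $\hat\tau_n=g(\bar X_n)$, where $g$ is measurable, $C^\infty$ near $\mu_0$, and $\dot g:=\nabla g(\mu_0)\ne0$.*

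Write $\ddot g:=\nabla^2g(\mu_0)$. The influence function is $\psi:=\dot g'(X-\mu_0)$, and $\kappa_j$ is its $j$th cumulant under $P$. The bootstrap estimator is $\hat\tau_n^*:=g(\bar X_n^*)$, computed from $n$ draws from a law $\hat P_n$. We consider two schemes.

* **Efron's bootstrap.** $\hat P_n$ is the empirical distribution.
* **The parametric bootstrap.** $P$ has a moment generating function near zero, and the model is the natural exponential family $dP_\theta\propto e^{\theta'x}dP$. Here $\hat P_n$ is the maximum likelihood estimate, that is, the member of the family with mean $\bar X_n$. The *Gaussian* parametric bootstrap is the case $P=\mathscr N(\mu_0,\Sigma)$, with $\Sigma$ known.

CFG center and scale $\hat\tau_n^*$ in several ways. To cover every centering and scaling computed from the data, we use the distance to the nearest normal law,

$$\hat\delta_n:=\inf_{a\in\mathbb R,\ b>0}\ \sup_{x\in\mathbb R}\big|\mathbb P^*(\hat\tau_n^*\le a+bx)-\Phi(x)\big|.$$

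When sampling from a law $Q$ with mean near $\mu_0$, the $r$th cumulant of $g(\bar X_n)$ has an expansion

$$\sum_{l\ge0}c_{r,l}(Q)\,n^{-(r-1+l)}, \tag{3.1}$$

see Appendix A. Each $c_{r,l}(Q)$ is a polynomial in the central moments of $Q$ and the derivatives of $g$ at the mean of $Q$.

In both schemes we can write $c_{r,l}(\hat P_n)=C_{r,l}(\bar Y_n)$. Here $\bar Y_n$ is the sample mean of a vector $Y=Y(X)$ with nonsingular covariance matrix, and $C_{r,l}$ is smooth near $y_0:=\mathbb EY$. For the parametric bootstrap, $Y=X$. For Efron's bootstrap, $Y$ lists enough monomials in $X$, omitting any that are affine functions of the others on the support of $P$.

Let $\omega_{r,l}\in\{0,1,\dots,\infty\}$ be the order of vanishing of $C_{r,l}$ at $y_0$. It is unchanged if $Y$ is enlarged. We define the **exponent** of the bootstrap distribution as

$$\alpha:=\tfrac12\min_{r\ge3,\ l\ge0}\,(r-2+2l+\omega_{r,l})\in\{\tfrac12,1,\tfrac32,\dots,\infty\}. \tag{3.2}$$

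### 3.2 The exponent and the diagnostic test

The next assumption is needed only to show that a rate is achieved. None of the impossibility results uses it.

**Assumption 2.** $\limsup_{|t|\to\infty}|\mathbb Ee^{it'X}|<1$.

**Proposition 3.1.** *In either scheme:*

*(i) $n^a\hat\delta_n\to_p\infty$ for every $a>\alpha$;*

*(ii) under Assumption 2, $\hat\delta_n=O_p(n^{-a})$ for every finite $a\le\alpha$.*

Now let $T_n^*:=(\hat\tau_n^*-\hat a_n)/\hat b_n$, where $\hat a_n$ and $\hat b_n>0$ are functions of the data. Let $\hat G^*_{n,m}$ be the empirical cdf of $m$ conditionally independent copies of $T_n^*$. The Kolmogorov–Smirnov statistic of CFG is $\mathscr T^*_{n,m}:=\sqrt m\,\|\hat G_{n,m}^*-\Phi\|_\infty$.

**Corollary 3.1.** *Let $m=\lfloor n^\zeta\rfloor$ with $\zeta>0$.*

*(i) If $\zeta>2\alpha$, then $\mathscr T^*_{n,m}\to_p\infty$ for every choice of $\hat a_n$ and $\hat b_n$.*

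*(ii) Let $\zeta<2\alpha$ and let Assumption 2 hold. Take $\hat a_n$ to be the bootstrap median of $\hat\tau^*_n$, and $\hat b_n$ its bootstrap interquartile range divided by $2\Phi^{-1}(3/4)$. Then the conditional law of $\mathscr T^*_{n,m}$ converges in probability to the Kolmogorov law, and $\mathscr T^*_{n,m}$ is asymptotically independent of the data.*

Thus $n^{2\alpha}$ is the exact polynomial threshold for the number of repetitions.

## 4. Limits to Gaussianity

### 4.1 A moment problem for the influence function

Put $b:=\Sigma^{1/2}\dot g$ and $B:=-\Sigma^{1/2}\ddot g\,\Sigma^{1/2}$. Since $B$ is symmetric, there is a nonzero positive measure $\nu$, carried by the eigenvalues of $B$, such that $b'B^jb=\int\lambda^j\nu(d\lambda)$ for all $j\ge0$.

**Theorem 4.1.** *In either scheme,*

$$\kappa_{j+2}=\frac{(j+2)!}{2}\int\lambda^j\,\nu(d\lambda)\qquad\text{for all integers }0\le j<2\alpha. \tag{4.1}$$

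*Consequently, if the matrix $\big(\kappa_{i+j+2}/(i+j+2)!\big)_{i,j=0}^q$ is not positive semidefinite, then $\alpha\le q$. In particular,*

$$3\kappa_2\kappa_4<4\kappa_3^2\quad\Longrightarrow\quad\alpha\le1. \tag{4.2}$$

The last two conclusions involve neither $k$ nor the higher derivatives of $g$. For instance, if $\psi$ is a centered Bernoulli, Poisson or uniform variable, then $\alpha\le1$, however many auxiliary means are used to correct the estimator.

**Remark 4.1.** The right side of (4.1) gives the cumulants of

$$\xi:=\nu(\{0\})^{1/2}Z+\sum_{\lambda\ne0}\lambda\,(S_\lambda-\mathbb ES_\lambda). \tag{4.3}$$

Here the summands are independent, $Z\sim\mathscr N(0,1)$, and $S_\lambda$ is a sum of standard exponentials whose number is Poisson with mean $\nu(\{\lambda\})/(2\lambda^2)$. Indeed, the cumulant generating function of $\xi$ is $\frac12t^2\int(1-\lambda t)^{-1}\nu(d\lambda)$. Up to scale, $S_\lambda$ is a noncentral chi-square with zero degrees of freedom (Siegel, 1979). So a very Gaussian bootstrap requires the influence function to share many moments with a law of this special form. $\square$

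The first obstruction, (4.2), is sharp.

**Theorem 4.2.** *Let $W$ have a density, finite moments of all orders, mean zero, unit variance, and cumulants with $3\kappa_4\ge4\kappa_3^2$. Then there is a polynomial in the first three sample moments of $W$ whose influence function is $W$, which satisfies Assumptions 1 and 2, and for which Efron's bootstrap has $\alpha\ge3/2$.*

The coefficients of the polynomial depend on the law of $W$.

### 4.2 Gaussianity to all orders

Theorem 4.1 does not exclude $\alpha=\infty$ when $\psi$ has a law of the form (4.3). The next theorem settles this case as well.

**Theorem 4.3.**

*(i) In either scheme, if $g$ has a nonzero partial derivative of order $\ell\ge2$ at $\mu_0$, then $\alpha\le8(\ell-1)k^2$.*

*(ii) For the parametric bootstrap, $\alpha=\infty$ if and only if all derivatives of $g$ of order at least two vanish at $\mu_0$ and $\dot g'X$ is Gaussian under $P_\theta$ for all $\theta$ near zero.*

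*(iii) For Efron's bootstrap, $\alpha\le3k$ for every $g$ and every $P$.*

By Corollary 3.1, a diagnostic based on Efron's bootstrap with $\zeta>6k$ rejects every model satisfying Assumption 1, with probability tending to one.

### 4.3 An example with one instrument (cont'd)

Suppose that $g(cx)=g(x)$ for $c>0$. This holds for any smooth reparametrization of $\hat\beta_n$. With a known reduced-form covariance matrix it also holds for 2SLS and LIML with any number of instruments, viewed as functions of the reduced-form coefficients.

Differentiating Euler's identity gives $\ddot g\mu_0=-\dot g$. Hence $\mu_0'\ddot g\Sigma\dot g=-\kappa_2\ne0$, and so $Bb\ne0$. If $\alpha>1$, then (4.1) gives $\kappa_4=12|Bb|^2>0$, which is impossible for Gaussian data. Therefore **$\alpha\le1$ in every parametrization and at every parameter value.**

In the model of Section 2, write $g=F(\varphi)$ in polar coordinates $(\rho,\varphi)$, with $F'\ne0$. Formula (B.7) below gives $c_{3,0}=3F'^2F''/\rho^4$. So $\alpha=1/2$ where $F''\ne0$, and $\alpha=1$ where $F''=0$. For $\hat\beta_n$ we have $F=\tan$, and $\alpha=1/2$ unless $\beta=0$. For $\hat\varphi_n$, $\alpha=1$ everywhere.

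By scale invariance, for fixed $\beta$ the problem depends on $n$ and $\pi$ only through the concentration parameter $n\pi^2$. When $\beta\neq0$, the threshold for $m$ is thus the concentration parameter if the diagnostic is applied to $\hat\beta_n$, and its square if it is applied to $\hat\varphi_n$. No smooth parametrization conceals the weakness of the instrument for longer.

## 5. The Gaussian parametric bootstrap

A linear change of coordinates reduces the Gaussian case to $\Sigma=I_k$. Let $g$ be $C^\infty$ with nonvanishing gradient on an open set $\mathcal U$. Write $H:=\nabla^2g$, and let $\alpha(\mu)$ be the exponent when the true mean is $\mu$.

**Theorem 5.1.**

*(i) For Lebesgue-almost every $\mu\in\mathcal U$, with derivatives evaluated at $\mu$,*

$$\alpha(\mu)=\begin{cases}1/2&\text{if }\ \nabla g'H\nabla g\ne0,\\ 1&\text{if }\ \nabla g'H\nabla g=0\ \text{ and }\ H\nabla g\ne0,\\ 3/2&\text{if }\ H\nabla g=0\ \text{ and }\ H\ne0,\\ \infty&\text{if }\ H=0.\end{cases}$$

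*(ii) For every $\mu\in\mathcal U$ with $H(\mu)\ne0$, $\alpha(\mu)\le2$. Equality holds for $g(x)=|x^{(1)}|-|x^{(2)}|$ on $\mathbb R^2\times\mathbb R^2$ when $|\mu^{(1)}|=|\mu^{(2)}|>0$.*

If $g$ is analytic and $\mathcal U$ is connected, a single line of (i) applies almost everywhere, and the cases have a geometric meaning.

* The exponent is at least $1$ if and only if $g$ solves the infinity Laplace equation $\nabla g'H\nabla g=0$, studied by Aronsson (1968). The angle $\varphi$ is one of its classical solutions.
* It is at least $3/2$ if and only if $|\nabla g|$ is constant. Locally, $g$ is then an affine function of the signed distance to one of its level sets.
* It exceeds $3/2$ if and only if $g$ is affine.

**Remark 5.1.** Suppose that $\sqrt n(\hat\tau_n^*-\hat\tau_n)/|\nabla g(\bar X_n)|$ is compared directly with $\Phi$, without further standardization. Proposition 3.1 holds for this distance, with the same proof, once the pairs with $r\in\{1,2\}$ and $l\ge1$ are included in (3.2). In the third case of Theorem 5.1(i), the bias coefficient $c_{1,1}=\Delta g/2$ is nonzero almost everywhere, as shown in the proof of that theorem, and the exponent drops to $1/2$. For this statistic the three values mentioned by CFG are therefore the only ones, outside a null set. The fourth value comes from recentering. $\square$

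## 6. Applications

### 6.1 First-stage statistics

Let $g(x)=|x|$ in the Gaussian model with $k\ge2$ and $\mu\neq0$. Then $n\hat\tau_n^2$ is the Wald statistic for $\mu=0$, and $\hat\rho_n$ of Section 2 is the case $k=2$. Since $|\nabla g|=1$, (B.9) shows that $c_{r,0}=0$ for $r\ge3$ and $c_{3,1}=(k-1)/|\mu|^3$. Hence $\alpha=3/2$ everywhere.

The leading bias of $\hat\tau_n$, however, is $(k-1)/(2\sqrt n|\mu|)$ standard errors. The standardized diagnostic keeps its nominal rejection rate for every $\zeta<3$, although the error of the usual Gaussian approximation is still of order $n^{-1/2}$.

### 6.2 Singular Jacobians

In the Gaussian model, let $g$ be analytic and nonconstant on a connected open set that contains a point $x_0$ with $\nabla g(x_0)=0$. Then $\alpha(\mu)=1/2$ for almost every $\mu$ in that set.

To see this, let $q$ be the lowest-order homogeneous term of $g(x_0+\cdot)-g(x_0)$, of degree $d\ge2$. At a unit vector $u$ maximizing $|q|$ we have $\nabla q=d\,q(u)u$. Therefore $\nabla q'\nabla^2q\nabla q=d^3(d-1)q(u)^3\ne0$ there. It follows that the analytic function $\nabla g'H\nabla g$ is not identically zero, and so it is nonzero almost everywhere. This is the elementary analytic case of the absence of critical points for $C^2$ $\infty$-harmonic functions (Aronsson, 1968; Yu, 2006).

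Unlike a weak instrument, then, a singular Jacobian cannot be concealed by an analytic reparametrization.

### 6.3 Compound Poisson data

Let $X$ be a sum of standard exponentials whose number is Poisson with mean one. Take $g(x)=\sqrt x$ and use the parametric bootstrap. Solving (B.2), the generating functions (B.1) are

$$f(\theta,s)=\frac{(1+s/2)^2}{1-\theta}-1,\qquad h(\theta,s)=-\tfrac12\log(1+s/2).$$

Thus $c_{r,0}=0$ for all $r\ge3$, and (4.1) holds for every $j$. Nevertheless $c_{3,1}=-1/8$, so $\alpha=3/2$. This is why Theorem 4.3(i) needs an argument beyond Theorem 4.1.

For two independent copies and $g(x)=\sqrt{x_1}-\sqrt{x_2}$, $f$ is again quadratic in $s$, and $h=-\frac12\log(1-s^2/4)$. Now $\alpha=2$ at every parameter value. The list in Theorem 5.1(i) is therefore specific to the Gaussian family.

## 7. Concluding remarks

The exponent in (1.1) cannot be raised at will by choosing the estimator. It is limited by the law of the influence function, and it is finite except for essentially linear statistics with an exactly Gaussian law. In the Gaussian model it is determined almost everywhere by the gradient and Hessian of $g$. For practice, this means that the sensitivity of a bootstrap diagnostic depends strongly on the statistic to which it is applied, within limits that can be computed.

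Some questions remain open. The bounds in (4.2) and Theorem 5.1 are sharp, but we do not claim this for Theorem 4.3. We know of no example with $\ddot g\ne0$ and $\alpha>2$, and we do not know whether a bound free of $k$ exists. Our results also do not cover dependent data, or statistics whose standard error is recomputed in each bootstrap sample.

## Appendix

## A. Notation and definitions

$\mathbb P^*$ and $\mathbb E^*$ are conditional on the data, and $\Delta$ is the Laplacian. The *order* of a formal power series, or of a smooth function at a point, is the lowest total degree present in its Taylor series. The symbol $\mathcal O_q$ denotes any term of order at least $q$. *Flat* means of infinite order. Subscripts $\theta$ and $s$ denote partial derivatives, and $p_\theta$ is the Jacobian matrix $(\partial p_i/\partial\theta_j)$.

We use two classical facts.

**(F1)** If $g$ is a polynomial, the $r$th cumulant of $g(\bar X_n)$ is a finite sum of the form (3.1); see James and Mayne (1962) and Hall (1992, Theorem 2.1). If $g$ is smooth with compact support, Taylor's theorem and Rosenthal's inequality then give (3.1) as an asymptotic series. The constant in each remainder is bounded in terms of finitely many moments of $Q$.

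**(F2)** Under Assumptions 1 and 2, the cdf of $\sqrt n(\hat\tau_n^*-\hat\tau_n)$ has an Edgeworth expansion of every order. Precisely, take

$$e^{-t^2c_{2,0}(\hat P_n)/2}\exp\Big\{\sum_{r-2+2l\ge1}\frac{(it)^r}{r!}\,n^{-(r-2+2l)/2}c_{r,l}(\hat P_n)\Big\},\tag{A.1}$$

expand the second factor in powers of $n^{-1/2}$ through $n^{-N/2}$, and invert the Fourier–Stieltjes transform. The result differs from that cdf by $O_p(n^{-N/2})$, uniformly in its argument.

For Efron's bootstrap, see Hall (1992, Theorem 5.1). For the parametric bootstrap this is Theorem 2 of Bhattacharya and Ghosh (1978), applied uniformly to $P_\theta$ for $\theta$ near zero. These laws have uniformly bounded moments and uniformly nonsingular covariance matrices. They also satisfy Assumption 2 uniformly, because $\theta\mapsto P_\theta$ is continuous in total variation.

## B. Proofs of the main results

Fix a law $Q$ with finite moments, mean $\mu$ near $\mu_0$ and nonsingular covariance matrix. All series below are formal, so no exponential moments are needed. Let $K(\theta)$ be the cumulant generating series of $X$ under $Q$, and identify $g$ with its Taylor series at $\mu$.

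Let $c_{r,l}(\theta)$ be the series obtained by inserting the tilted moments $\mathbb E_Q[X^\gamma e^{\theta'X-K(\theta)}]$, with $\gamma$ a multi-index, into $c_{r,l}$. Define

$$f(\theta,s):=K(\theta)+\sum_{r\ge1}c_{r,0}(\theta)\frac{s^r}{r!},\qquad h(\theta,s):=\sum_{r\ge1}c_{r,1}(\theta)\frac{s^r}{r!}. \tag{B.1}$$

Also put $p:=\nabla g(f_\theta)$ and $\mathcal L:=\partial_s-p'\partial_\theta$. The first lemma gives the Hamilton–Jacobi and transport equations familiar from Laplace's method.

**Lemma B.1.** *It holds that*

$$f_s=g(f_\theta),\qquad \mathcal Lh=\tfrac12\operatorname{tr}p_\theta. \tag{B.2}$$

**Proof.** Each coefficient in (B.2) involves finitely many derivatives of $g$, so we may assume that $g$ is a polynomial. By (F1), coefficient by coefficient,

$$F:=n^{-1}\log\mathbb E_Q\exp\{n\theta'\bar X_n+ns\,g(\bar X_n)\}=f+n^{-1}h+O(n^{-2}).$$

Tilt expectations by $\exp\{n\theta'\bar X_n+nsg(\bar X_n)-nF\}$. The tilted mean of $g(\bar X_n)$ is $F_s$, and the tilted $j$th cumulants of $\bar X_n$ are $n^{1-j}\partial_\theta^jF$. Hence the tilted central moments of $\bar X_n$ of order three or more are $O(n^{-2})$. Expanding $g$ around the tilted mean $F_\theta$ gives

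$$F_s=g(F_\theta)+\tfrac1{2n}\operatorname{tr}[\nabla^2g(F_\theta)F_{\theta\theta}]+O(n^{-2}).$$

Now compare the terms of order $1$ and $n^{-1}$, using $p_\theta=\nabla^2g(f_\theta)f_{\theta\theta}$. $\square$

**Lemma B.2.** *Let $\dot g$, $b$, $B$ and $\kappa_j$ be computed under $Q$. Then*

$$\sum_{j\ge0}\Big(\frac{\kappa_{j+2}}{(j+2)!}-\frac{b'B^jb}2\Big)t^{j+2}=-\sum_{r\ge3}\binom{r-1}2\frac{(-t)^r}{r!}\,c_{r,0}(t\dot g). \tag{B.3}$$

*Moreover,*

$$p=f_{\theta\theta}^{-1}f_{\theta s},\qquad 2h=\log\det(I+sp_\theta),\qquad 2\mathcal L^2h=\operatorname{tr}(p_\theta^2). \tag{B.4}$$

**Proof.** Differentiating $f_s=g(f_\theta)$ gives $f_{\theta s}=f_{\theta\theta}p$ and $f_{ss}=p'f_{\theta\theta}p$. The first of these is the first identity in (B.4). It says that $\mathcal Lf_\theta=0$, and hence $\mathcal Lp=0$. Differentiating these two equations in $\theta$ gives

$$\mathcal Lf_{\theta\theta}=f_{\theta\theta}\nabla^2g(f_\theta)f_{\theta\theta},\qquad\mathcal Lp_\theta=p_\theta^2. \tag{B.5}$$

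The third identity in (B.4) follows from (B.2) and (B.5). Also, $\mathcal L(I+sp_\theta)=p_\theta(I+sp_\theta)$, so

$$\mathcal L\log\det(I+sp_\theta)=\operatorname{tr}p_\theta=2\mathcal Lh.$$

A series that vanishes at $s=0$ and is annihilated by $\mathcal L$ is zero, by induction on the power of $s$. This proves the second identity.

For (B.3), translate so that $\mu=0$ and $g(0)=0$, and restrict to the line $(\theta,s)=(t\dot g,-t)$. On this line, $x(t):=f_\theta$ satisfies

$$x(0)=0,\qquad dx/dt=f_{\theta\theta}\,(\dot g-\nabla g(x)).$$

If $x$ were nonzero, $dx/dt$ would have lower order than $x$, whereas the right side would not. Thus $x=0$. It follows that $p=\dot g$, $f_s=0$ and $f=0$ on the line, and that $d/dt=-\mathcal L$ there.

By (B.5), $\frac{d}{dt}f_{\theta\theta}^{-1}=\ddot g$ on the line. Hence

$$f_{ss}=\dot g'(\Sigma^{-1}+t\ddot g)^{-1}\dot g=b'(I-tB)^{-1}b.$$

We now evaluate $f+tf_s+\frac12t^2f_{ss}$ on the line in two ways. By the above, it equals $\frac12t^2b'(I-tB)^{-1}b$. By (B.1), it equals

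$$K(t\dot g)+\sum_{r\ge1}\Big[1-r+\binom r2\Big]\frac{(-t)^r}{r!}\,c_{r,0}(t\dot g).$$

The bracket is $\binom{r-1}2$, and $K(t\dot g)=\sum_{j\ge2}\kappa_jt^j/j!$. This gives (B.3). $\square$

When $Q=P$, the tilted mean of $Y$ differs from $y_0$ by $\mathcal O_1$. So $c_{r,l}(\theta)$ has order at least $\omega_{r,l}$, in both schemes. By (3.2),

$$c_{r,0}(\theta)s^r=\mathcal O_{2\alpha+2},\qquad c_{r,1}(\theta)s^r=\mathcal O_{2\alpha}\qquad(r\ge3). \tag{B.6}$$

**Proof of Theorem 4.1.** By (B.6), the right side of (B.3) has order at least $2\alpha+2$. This is (4.1). If $\alpha>q$, then (4.1) holds for $j\le2q$, and the matrix in the statement is the Gram matrix of $1,\lambda,\dots,\lambda^q$ in $L^2(\nu/2)$. For $q=1$ its determinant is $\kappa_2\kappa_4/48-\kappa_3^2/36$, which gives (4.2). $\square$

**Proof of Theorem 4.3.** *(i)* The idea is that, if $f$ and $h$ were both quadratic in $s$, then (B.4) would equate a rational function of $s$ with the exponential of a nonconstant polynomial. We make this quantitative.

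Take $Q=P$. We may assume that $\ell$ is the smallest order with the stated property. Suppose that $\alpha>8(\ell-1)k^2$. Let $\bar f$ and $\bar h$ be obtained from $f$ and $h$ by deleting the powers $s^r$ with $r\ge3$. By (B.6), $f-\bar f=\mathcal O_{2\alpha+2}$ and $h-\bar h=\mathcal O_{2\alpha}$.

*Step 1: $\bar h$ contains a term of low degree.* At $s=0$ we have $p_\theta=\nabla^2g(K_\theta)K_{\theta\theta}$, with $K_\theta=\mu_0+\Sigma\theta+\mathcal O_2$. The lowest-order part of $\nabla^2g(K_\theta)$ is a nonzero real symmetric matrix $A(\theta)$, homogeneous of degree $\ell-2$. The part of $\operatorname{tr}(p_\theta^2)|_{s=0}$ of degree $2\ell-4$ is then the sum of the squared entries of $\Sigma^{1/2}A\Sigma^{1/2}$, which is nonzero.

Since $\mathcal L$ lowers order by at most one, the third identity in (B.4) shows that $h$ has order at most $2\ell-2<2\alpha$. Therefore $\bar h$ contains a monomial $\theta^\gamma s^j$ with $j\ge1$ and $|\gamma|\le2\ell-3$.

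*Step 2: a polynomial in $s$ of high order.* Put

$$\bar p:=\bar f_{\theta\theta}^{-1}\bar f_{\theta s},\qquad V:=\det\bar f_{\theta\theta},\qquad U:=\det\big(V^2(I+s\bar p_\theta)\big).$$

As polynomials in $s$ whose coefficients are power series in $\theta$, the quantities $V$, $V\bar p$ and $V^2\bar p_\theta$ have degrees at most $2k$, $2k-1$ and $4k-1$. Hence $U$ has degree at most $4k^2$. Both $U$ and $V$ have nonzero constant terms.

By (B.4), $p-\bar p=\mathcal O_{2\alpha}$, so that $s(p_\theta-\bar p_\theta)=\mathcal O_{2\alpha}$ and

$$2\bar h-\log(U/V^{2k})=\mathcal O_{2\alpha}.$$

Applying $s\partial_s$ and multiplying by $UV$ gives

$$R:=2s\bar h_s\,UV-sU_sV+2k\,sUV_s=\mathcal O_{2\alpha}.$$

Here $R$ is a polynomial in $s$ of degree at most $d:=4k^2+2k+2\le8k^2$.

*Step 3: $R$ contains a term of low degree.* Give the monomial $\theta^\gamma s^j$ the weight $|\gamma|-\eta j$, where $\eta:=2\ell-3+1/(2d)$. For a nonzero element of $\mathbb R[[\theta]][s]$, let $\operatorname{val}$ denote the smallest weight of its monomials. This minimum is attained by finitely many monomials. Since a product of nonzero polynomials is nonzero, $\operatorname{val}$ is additive over products. Moreover, $s\partial_s$ does not decrease it.

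By Step 1, $\operatorname{val}(s\bar h_s)<0$. So the first term of $R$ has valuation strictly below $\operatorname{val}(UV)$, whereas the other two have valuation at least $\operatorname{val}(UV)$. Since $UV$ has a nonzero constant term, $\operatorname{val}(UV)\le0$. It follows that $R\ne0$ and $\operatorname{val}R<0$.

Thus $R$ contains a monomial with $j\le d$ and $|\gamma|<\eta j\le(2\ell-3)j+\frac12$. Its total degree is at most $(2\ell-2)d<2\alpha$. This contradicts Step 2.

*(ii)* By (i), $\alpha=\infty$ requires $g$ to differ from an affine function by a function that is flat at $\mu_0$. For such $g$, up to flat terms, $c_{r,l}=0$ for $l\ge1$, and $c_{r,0}(P_\theta)$ is the $r$th cumulant of $\dot g'X$ under $P_\theta$ for $r\ge2$. These cumulants are analytic in $\theta$. They are therefore flat for all $r\ge3$ if and only if they vanish near zero, that is, if and only if $\dot g'X$ is Gaussian under these laws.

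*(iii)* Suppose that $\alpha>3k$. Fix $x$ in the support of $P$, and let $Q_\epsilon:=(1-\epsilon)P+\epsilon\delta_x$. Write $\kappa_j(\epsilon)$, $b_\epsilon$ and $B_\epsilon$ for the quantities computed under $Q_\epsilon$. They are smooth in small $\epsilon\ge0$.

Apply (B.3) to $Q_\epsilon$. The coefficient of $t^{j+2}$ on the right is a combination, with bounded coefficients, of derivatives of $C_{r,0}$ of order at most $j+2-r$, where $3\le r\le j+2$. These derivatives are evaluated at $y_0+\epsilon(Y(x)-y_0)$. Since $\omega_{r,0}\ge2\alpha+2-r$, they are $O(\epsilon^2)$ whenever $j\le2\alpha-2$. In particular,

$$\frac{\kappa_{j+2}(\epsilon)}{(j+2)!}=\tfrac12\,b_\epsilon'B_\epsilon^jb_\epsilon+O(\epsilon^2),\qquad0\le j\le3k-1.$$

Let $\chi$ be the characteristic polynomial of $B$. By the Cayley–Hamilton theorem, $\chi(B_\epsilon)=O(\epsilon)$. For $0\le i\le k-1$, write $\lambda^i\chi(\lambda)^2=\sum_ju_{ij}\lambda^j$. Then

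$$\sum_{j\le2k+i}u_{ij}\frac{\kappa_{j+2}(\epsilon)}{(j+2)!}=\tfrac12\,b_\epsilon'B_\epsilon^i\chi(B_\epsilon)^2b_\epsilon+O(\epsilon^2)=O(\epsilon^2).$$

So the left side has zero derivative at $\epsilon=0$.

The derivative of $\kappa_r(\epsilon)$ at zero has two parts. The change in the gradient of $g$ contributes a linear function of $x-\mu_0$. The change in the law contributes a monic polynomial of degree $r$ in $\psi(x)$, because the $r$th cumulant is the $r$th moment plus a polynomial in lower moments. Hence there are polynomials $w_i$ of exact degree $2k+2+i$ such that $w_i(\psi(x))$ is an affine function of $x$ on the support of $P$.

The $k+2$ functions $1,\psi,w_0(\psi),\dots,w_{k-1}(\psi)$ thus lie in a space of dimension $k+1$. Their degrees in $\psi$ are distinct. So there is a nonzero polynomial $w$, of degree at most $3k+1$, with $w(\psi)=0$ a.s.

By Theorem 4.1, $\psi$ has the same moments up to order $6k+2$ as the variable $\xi$ in (4.3). Therefore $\mathbb Ew(\xi)^2=0$. This is impossible, because $\nu\ne0$ implies that $\xi$ has infinite support. $\square$

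**Proof of Theorem 5.1.** Regard $c_{r,l}$ as a smooth function of $\mu\in\mathcal U$. For polynomial $g$ and $Z\sim\mathscr N(0,I_k)$, consider the formal series in $s$ given by $u:=\log\mathbb E\exp\{sg(\mu+\sqrt\tau Z)\}$. The heat equation gives $u_\tau=\frac12\Delta u+\frac12|\nabla u|^2$. Inserting (3.1) with $\tau=1/n$ yields

$$(r-1+l)\,c_{r,l}=\tfrac12\Delta c_{r,l-1}+\tfrac12\sum_{j=1}^{r-1}\sum_{i=0}^l\binom rj\nabla c_{j,i}'\nabla c_{r-j,l-i},$$

with $c_{1,0}=g$ and $c_{r,-1}=0$. Each of these identities involves finitely many derivatives of $g$, so it holds for all smooth $g$.

Put $v:=|\nabla g|^2$, $M:=\nabla^2v$ and $D:=\nabla g'\nabla$. Then $\nabla v=2H\nabla g$ and $DH=\frac12M-H^2$. Taking traces gives $D\Delta g=\frac12\operatorname{tr}M-\operatorname{tr}H^2$. The recursion now gives

$$\begin{aligned}&c_{1,1}=\tfrac12\Delta g,\qquad c_{2,0}=v,\qquad c_{2,1}=\tfrac12\operatorname{tr}M-\tfrac12\operatorname{tr}H^2,\\ &c_{3,0}=\tfrac32Dv=3\nabla g'H\nabla g,\qquad c_{4,0}=\tfrac43Dc_{3,0}+|\nabla v|^2,\\ &c_{3,1}=\tfrac16\Delta c_{3,0}+Dc_{2,1}+\nabla c_{1,1}'\nabla v.\end{aligned} \tag{B.7}$$

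We claim that, at any point $\mu$,

$$\omega_{3,0}\ge4\ \text{ and }\ \omega_{4,0}\ge3\quad\Longrightarrow\quad Dc_{3,1}(\mu)=-3\operatorname{tr}H(\mu)^4. \tag{B.8}$$

Under the hypothesis, $Dv=\mathcal O_4$ and $|\nabla v|^2=\mathcal O_3$ at $\mu$. Since the latter is a sum of squares, $\nabla v=\mathcal O_2$, and hence $M=\mathcal O_1$. Differentiating $Dv$ twice gives

$$\nabla^2(Dv)=DM+HM+MH+\sum_i(\partial_iv)\,\partial_iH.$$

So $DM=-HM-MH+\mathcal O_2$. It follows that $M$, $DM$ and $D^2M$ all vanish at $\mu$.

Next, $D\operatorname{tr}H^2=\operatorname{tr}(HM)-2\operatorname{tr}H^3$, and therefore $D^2\operatorname{tr}H^2=6\operatorname{tr}H^4$ at $\mu$. The first and third terms of $c_{3,1}$ in (B.7) are $\mathcal O_2$. Hence $Dc_{3,1}=D^2c_{2,1}=-3\operatorname{tr}H^4$ at $\mu$, which proves (B.8).

*(ii)* If $\alpha(\mu)>2$, then (3.2) gives $\omega_{3,0}\ge4$, $\omega_{4,0}\ge3$ and $\omega_{3,1}\ge2$. By (B.8), $\operatorname{tr}H(\mu)^4=0$, so $H(\mu)=0$.

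For the example, note that if $v$ is constant, then the recursion (by induction on $r$) and (B.7) give

$$c_{r,0}=0\quad(r\ge3),\qquad c_{3,1}=\operatorname{tr}H^3. \tag{B.9}$$

For $g(x)=|x^{(1)}|-|x^{(2)}|$ we have $v=2$ and $\operatorname{tr}H^3=|\mu^{(1)}|^{-3}-|\mu^{(2)}|^{-3}$. When the two norms are equal, $\omega_{3,1}\ge1$. Every term in the minimum in (3.2) is then at least four, so $\alpha\ge2$.

*(i)* Suppose that a smooth function vanishes at $\mu$ to finite order $q\ge1$. Then one of its derivatives of order $q-1$ vanishes at $\mu$ and has nonzero gradient there. Such points lie in countably many smooth hypersurfaces, so they form a null set.

Remove these null sets for $c_{3,0}$, $c_{3,1}$, $\Delta g$ and the entries of $\nabla v$ and $H$. At each remaining point, each of these functions is either nonzero or flat. There are four cases.

* If $\nabla g'H\nabla g\ne0$, then $\omega_{3,0}=0$ and $\alpha=1/2$.
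* If $\nabla g'H\nabla g=0$ and $H\nabla g\ne0$, then $c_{3,0}$ is flat and $c_{4,0}(\mu)=|\nabla v|^2>0$. So $\alpha=1$.
* If $H\nabla g=0$ and $H\ne0$, then $\nabla v$, $c_{3,0}$ and $c_{4,0}$ are flat. By (B.8), $c_{3,1}$ is not flat, so it is nonzero and $\alpha=3/2$. Likewise, $D\Delta g=-\operatorname{tr}H^2\ne0$ at $\mu$ shows that $\Delta g\ne0$, as used in Remark 5.1.
* If $H=0$, then $H$ is flat, and $\alpha=\infty$ by Theorem 4.3(ii). $\square$

## C. Additional proofs

**Proof of Proposition 3.1.** In both schemes, every moment of $\hat P_n$ is $O_p(1)$. By Rosenthal's inequality, $\mathbb P^*(|\bar X_n^*-\mu_0|>\epsilon)=O_p(n^{-N})$ for all $\epsilon,N>0$. We may therefore replace $g$ by a smooth, compactly supported function that agrees with it near $\mu_0$.

Let $G_n$ be the conditional cdf of $\sqrt n(\hat\tau_n^*-\hat\tau_n)$, and let $\kappa_r^*$ be its $r$th cumulant. All moments of $G_n$ are $O_p(1)$. By Lyapunov's theorem and the delta method, $G_n$ converges in probability to the $\mathscr N(0,\kappa_2)$ cdf.

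*(i)* Let $\alpha<\infty$, and choose an $r\ge3$ at which the minimum in (3.2) is attained. Put $q_l:=2\alpha+2-r-2l$, so that $q_l\le\omega_{r,l}$. By (F1),

$$n^\alpha\kappa_r^*=\sum_{l:\,q_l\ge0}n^{q_l/2}C_{r,l}(\bar Y_n)+o_p(1).$$

Let $Z$ be the nondegenerate Gaussian limit of $\sqrt n(\bar Y_n-y_0)$. Jointly in $l$, the $l$th summand converges in distribution to the Taylor term of $C_{r,l}$ of degree $q_l$, evaluated at $Z$. These terms have distinct degrees and at least one is nonzero. The limit of $n^\alpha\kappa_r^*$ is therefore a nonzero polynomial in $Z$, and so it is a.s. nonzero.

Choose a normal cdf $N_n$ with $\|G_n-N_n\|_\infty\le2\hat\delta_n$. Since $\hat\delta_n\to_p0$, its mean and variance converge in probability to $0$ and $\kappa_2$. For $j\ge1$ and $\epsilon\in(0,1)$,

$$\Big|\int x^j\,d(G_n-N_n)\Big|\le(2\hat\delta_n)^{1-\epsilon}\int j|x|^{j-1}|G_n-N_n|^\epsilon\,dx=\hat\delta_n^{1-\epsilon}O_p(1).$$

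The last step applies Markov's inequality, with a high moment, to both cdfs.

Cumulants are polynomials in moments, and the $r$th cumulant of $N_n$ is zero. Hence $|\kappa_r^*|\le\hat\delta_n^{1-\epsilon}O_p(1)$, which gives $\hat\delta_n^{-1}=O_p(n^{\alpha/(1-\epsilon)})$. Since $\epsilon$ is arbitrary, (i) follows.

*(ii)* Apply (F2) with $N\ge2a$. By Taylor's theorem and (3.2), $n^{-(r-2+2l)/2}c_{r,l}(\hat P_n)=O_p(n^{-a})$ for all $r\ge3$ and $l\ge0$. Deleting these terms from (A.1) thus changes the expansion by $O_p(n^{-a})$, uniformly in its argument.

What remains is the Taylor expansion, through $n^{-N/2}$, of a normal cdf whose mean and variance are given by the retained terms with $r=1$ and $r=2$. It differs from that cdf by $O_p(n^{-N/2})$, uniformly. $\square$

**Proof of Corollary 3.1.** *(i)* We have $\mathscr T^*_{n,m}\ge\sqrt m\,\hat\delta_n-\sqrt m\,\|\hat G^*_{n,m}-\hat G_n\|_\infty$. The first term diverges by Proposition 3.1(i). The second is $O_p(1)$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

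*(ii)* If a cdf is within a small $\delta$ of a normal cdf with scale $\sigma$, then their medians and quartiles differ by at most $C\sigma\delta$. With the stated centering and scaling, therefore, $\|\hat G_n-\Phi\|_\infty\le C'\hat\delta_n$ with probability tending to one.

By Proposition 3.1(ii), (1.1) holds with any finite exponent in $(\zeta/2,\alpha]$. Under (1.1), Theorem 3.1 of CFG gives the conditional Kolmogorov limit. Their Theorem 4.1 states that a nonrandom conditional limit implies asymptotic independence from the data. $\square$

**Proof of Theorem 4.2.** Let $X$ consist of the orthonormal polynomials in $W$ of degrees one, two and three, the first being $W$ itself. Then $\mu_0=0$ and $\Sigma=I_3$. Assumption 2 holds because $W$ has a density (Hall, 1992, Section 2.4). Put

$$g_0(x):=x_1-\frac{\kappa_3}6x_1^2+\sqrt{\frac{\kappa_4}{12}-\frac{\kappa_3^2}9}\;x_1x_2.$$

Then $\psi=W$, $b'Bb=\kappa_3/3$ and $b'B^2b=\kappa_4/12$. So the coefficients of $t^3$ and $t^4$ on the left of (B.3) vanish at $P$.

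For a general $g$ and $Q$, the coefficient of $t^3$ in (B.3) gives

$$c_{3,0}(Q)=\mathbb E_Q[(\nabla g'(X-\mu_Q))^3]+3\nabla g'\Sigma_Q\nabla^2g\,\Sigma_Q\nabla g,$$

with derivatives evaluated at the mean $\mu_Q$. For $g_0$, this vanishes at $P$. Its derivative along $(1-\epsilon)P+\epsilon\delta_x$ is a linear combination of $1$, the coordinates of $x$, $x_1^2$, $x_1^3$ and $x_1x_2$. On the support of $P$ this is a polynomial in $W$ of degree at most three. It has mean zero, being linear in $Y(x)-y_0$. It therefore equals $a'x$ for some $a\in\mathbb R^3$.

Now set

$$g(x):=g_0(x)-\tfrac1{18}x_1^2\,(a_1x_1+3a_2x_2+3a_3x_3).$$

The cubic term leaves $\dot g$ and $\ddot g$ unchanged. Its second derivative in $x_1$ is $-a'x/3$, so it adds $-a'x$ to the derivative just computed. That derivative is now zero on the support of $P$. Since $Y$ has a nonsingular covariance matrix, $\omega_{3,0}\ge2$.

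The coefficient of $t^4$ in (B.3) then gives $c_{4,0}(P)=0$, so $\omega_{4,0}\ge1$. Every other pair in (3.2) has $r-2+2l\ge3$. Hence $\alpha\ge3/2$. $\square$
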